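# Tight Approximation Exponents for Integral Splittable Flow with Polynomially Bounded Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the integral splittable flow problem (ISF), a network with $m$ capacitated edges must serve a most profitable subset of source-sink pairs. A pair is served only if its entire demand is sent as an integer flow. For polynomially bounded demands, Guruswami, Khanna, Rajaraman, Shepherd and Yannakakis gave an $O(\sqrt{m\,d_{\max}}\log^2 m)$-approximation, where $d_{\max}$ is the largest demand, and proved hardness $m^{1/2-\epsilon}$. We ask whether the factor $\sqrt{d_{\max}}$ is necessary.

In *directed* networks it is, for demands up to $m$. For all fixed $\gamma\in(0,1]$ and $\epsilon>0$, ISF with $d_{\max}\le m^\gamma$ is NP-hard to approximate within $m^{(1+\gamma)/2-\epsilon}$. In *undirected* networks it is not. We give a randomized $m^{1/2+o(1)}$-approximation whenever the demands and the number of pairs are polynomial in $m$, although the standard relaxation has integrality gap $\Omega(m)$. The algorithm rests on a new rerouting theorem for circulations in undirected graphs.

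**Keywords:** all-or-nothing flow, approximation algorithms, circulations, hardness of approximation, integral splittable flow, multicommodity flow.

## 1 Introduction

An instance of *integral splittable flow*, denoted ISF, consists of a directed or undirected graph $G=(V,E)$ with $m$ edges, positive integer capacities $u(e)$, and $k$ pairs $(s_j,t_j)$ of distinct vertices. Each pair has a positive integer demand $d_j$ and a nonnegative profit. A set of pairs is *routable* if each of its pairs can be given an integer $s_j$-$t_j$ flow of value $d_j$ so that the flows together obey the capacities. The goal is a routable set of maximum profit. If fractional flows are allowed, we obtain *splittable flow* (SF), also known as all-or-nothing flow.

Following [10], we write $O_{is}\le O_s$ for the two optimum values and assume that every pair is routable by itself. We assume no other relation between demands and capacities. A demand may be much larger than every capacity, and this is the situation in which splitting is indispensable.

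### 1.1 Overview of Our Results

Guruswami et al. [10] showed that edge-disjoint paths is NP-hard to approximate within $m^{1/2-\epsilon}$ in directed graphs. They matched this exponent for unsplittable flow with polynomially bounded demands. For ISF they proved hardness with the same exponent, even in undirected graphs, but their greedy analysis gives only the ratio $O(\sqrt{m\,d_{\max}}\log^2 m)$ [10, Theorem 12 and Corollary 5.1]. When $d_{\max}\approx m$, this leaves the whole range from $\sqrt m$ to $m$ open.

To our knowledge, later work has not narrowed this range. Chekuri, Khanna and Shepherd [7] obtain a polylogarithmic ratio for undirected SF, provided no demand exceeds the smallest capacity. Chaturvedi et al. [6] obtain nearly optimal profit for SF with arbitrary demands, but exceed the capacities by a factor $O(\log m/\log\log m)$. Bagchi et al. [3] study pairs that each need several edge-disjoint paths, and their bounds depend on the number of paths and on the flow number of the graph.

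**Directed networks:** We show that the exponent of the greedy bound is optimal. For fixed $\gamma\in(0,1]$ and $\epsilon>0$, ISF and SF with $d_{\max}\le m^\gamma$ are NP-hard to approximate within $m^{(1+\gamma)/2-\epsilon}$, even in acyclic graphs with unit profits (Theorem 1). Demands at most $m$ therefore give hardness $m^{1-\epsilon}$. Azar and Regev [2] proved such a bound for unsplittable flow, but that requires superpolynomial demands. With polynomial demands, permitting flows to split makes the directed problem harder to approximate.

**Undirected networks:** Our main result is a randomized polynomial-time algorithm with ratio $m^{1/2+o(1)}$ for undirected ISF and SF, when $k$ and $d_{\max}$ are polynomial in $m$ (Theorem 3). It violates no capacity. It improves on [10] by a polynomial factor whenever $d_{\max}\ge m^{\Omega(1)}$. By the reduction in [10, Fact 3.1] and the hardness of independent set [17], the exponent $1/2$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

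**Rerouting circulations:** The hard directed instances force a pair to send one unit across many arcs that other pairs would saturate. In undirected graphs such light usage can be cancelled. Given integer circulations of polynomial total size, we subtract from each one a circulation that fits in a quarter of the capacity used by the others. After this, each edge is used by only $m^{o(1)}$ of them in expectation (Theorem 2). This yields new valid inequalities for the routing LP.

The closest results we know concern low-congestion cycle covers [15] and cycle bases [8, 11, 13]. We use the passage from weighted averages to fractional congestion found in [11, 13]. In our setting the circulations are prescribed, they have very different magnitudes, and none may borrow its own capacity.

We also use several established techniques: ball growing [12], sampling and inflating flows [1], recursion with a polylogarithmic loss per level [14], randomized rounding [16], and rounding inside the ellipsoid method [4].

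### 1.2 Organization

Section 2 describes the standard relaxation and collects some tools. Section 3 treats directed networks. Section 4 proves the rerouting theorem, and Section 5 derives the undirected algorithm from it.

## 2 LP Formulation and Rounding

In an undirected graph we fix a reference orientation and regard flows as signed vectors on $E$. Parallel edges are allowed and loops are not. A *circulation* has zero net outflow at every vertex. Absolute values, minima and inequalities between vectors are coordinatewise. We identify a walk with its signed incidence vector when convenient. The symbol $\log$ denotes the logarithm to base 2.

**LP Formulation:** For unit profits, the standard relaxation [6] is

$$\max\Big\{\sum_j x_j:\ 0\le x_j\le1,\ \ f_j\text{ is an }s_j\text{-}t_j\text{ flow of value }x_jd_j,\ \ |f_j|\le x_ju,\ \ \sum_j|f_j|\le u\Big\}.\tag{1}$$

It is too weak for our purpose.

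**Example 2.1** *Take an undirected cycle with $m\ge3$ edges of capacity $m$, and put a demand of $m+1$ between the ends of every edge. Any two pairs are both separated by a cut of capacity $2m$, so $O_s=1$. A single pair can send $m$ units across its own edge and one unit around the cycle. Halving all these flows gives a solution of (1) of value $m/2$.*

**Rounding and Deviation Bounds:** We use three standard facts. The first is proved by repeatedly pushing flow, in a random direction, around a cycle of nonintegral edges.

**Proposition 2.1** *Let $f$ have integer net outflow at every vertex. There is a random integer vector $\hat f$ with the same net outflows such that $\hat f(e)\in\{\lfloor f(e)\rfloor,\lceil f(e)\rceil\}$ and $\mathbf E\hat f=f$. In particular, $\mathbf E|\hat f-b|=|f-b|$ for every integer vector $b$. For rational $f$, it can be sampled in polynomial time.*

**Proposition 2.2** *(Chernoff-Hoeffding) Let $Y$ be a sum of independent variables in $[0,b]$, with mean $\mu$.*

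1. *For $\tau\ge1$, with probability at least $1-2e^{-\tau}$ we have $|Y-\mu|=O(\sqrt{b\mu\tau}+b\tau)$, and hence $Y=O(\mu+b\tau)$.*
2. *If $b=1$ and $\mu\le\mu'$, then $\Pr[Y>2\mu']\le e^{-\mu'/3}$.*

**Proposition 2.3** *(Minimax) Let $\mathcal V\subseteq\mathbf R^E$ be finite. Suppose that for every $w\ge0$ some $v\in\mathcal V$ has $\langle w,v\rangle\le\kappa\,w(E)$. Then some convex combination of $\mathcal V$ is at most $\kappa$ in every coordinate.*

## 3 Hardness of Approximating Directed ISF

**Theorem 1** *Fix $\gamma\in(0,1]$ and $\epsilon>0$. On acyclic directed graphs with unit profits and $d_{\max}\le m^\gamma$, ISF and SF are NP-hard to approximate within $m^{(1+\gamma)/2-\epsilon}$.*

**Proof:** Independent set in $n$-vertex graphs is NP-hard to approximate within $n^{1-\delta}$ for every fixed $\delta>0$ [17]. We reduce from it, using grids as in [10] and lexicographic powers as in [5]. By decreasing $\gamma$ and $\epsilon$ slightly, we may assume that $\gamma$ is rational.

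Let $H$ be a graph on $[n]$, let $h=\lceil3/(\gamma\epsilon)\rceil$, and put $N=n^h$. Two distinct words in $[n]^h$ *conflict* if, at the first position where they differ, their letters are adjacent in $H$. An independent set $I$ gives the conflict-free set $I^h$. Conversely, the prefix tree of a conflict-free set of $q$ words has a node with at least $q^{1/h}$ children. Their letters form an independent set. Thus a $\rho$-approximation for conflict-free sets gives a $\rho^{1/h}$-approximation for independent set.

Put $\Delta=\lceil N^{2\gamma/(1+\gamma)}\rceil\le N$. For each word $a$, create terminals $s_a,t_a$ and an arc $(s_a,t_a)$ of capacity 1. For each prefix $\sigma$ of length less than $h$ and each edge $vv'$ of $H$ with $v<v'$, let $W$ and $W'$ be the sets of words beginning with $\sigma v$ and $\sigma v'$. Build a separate grid for them as follows.

The grid has $\lceil|W|/\Delta\rceil$ rows and $|W'|$ columns. Each cell is an arc, whose head is joined to the tails of the cell on its right and the cell below it. All these arcs have capacity $\Delta$.

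- Assign the words of $W$ to rows, at most $\Delta$ to a row. For $a\in W$, add arcs of capacity 1 from $s_a$ to the start of its row and from the end of its row to $t_a$.
- Give each $a\in W'$ its own column, and attach it in the same way by arcs of capacity $\Delta$.

The demand of $a$ is the total capacity leaving $s_a$. A word occurs in at most $h(n-1)$ grids, so $d_{\max}\le hn\Delta$. The network is acyclic.

**Claim 1** *A set of words is routable, integrally or fractionally, if and only if it is conflict-free.*

**Proof:** No arc enters a source or leaves a sink. Hence an $s_a$-$t_a$ path other than the direct arc stays in one grid. It moves only right and down, so it is exactly the row or column of $a$. All arcs leaving $s_a$ must be saturated. The flow of $a$ is therefore unique, with one unit on each of its rows and $\Delta$ units on each of its columns. A grid can carry all of $W$ or all of $W'$. One word from each side puts $\Delta+1$ units on a common cell. Finally, two words conflict exactly when they are on opposite sides of some grid. ∎

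A grid has $O((|W|+|W'|)N/\Delta)$ arcs. The whole network thus has at most $ChnN^{2/(1+\gamma)}$ arcs, for an absolute constant $C\ge2$. Add isolated arcs until

$$m=\big\lceil(Chn)^{1/\gamma}N^{2/(1+\gamma)}\big\rceil .$$

Then $m^\gamma\ge hn\Delta\ge d_{\max}$. Since $m\ge N$,

$$\rho:=m^{(1+\gamma)/2-\epsilon}\le2(Chn)^{1/\gamma}N^{1-\epsilon}.$$

Hence $\rho^{1/h}=O(n^{1-2\epsilon/3})$, which proves the theorem. ∎

**Remark:** Demands larger than $m$ do not raise the exponent further. Consider unit profits and let $Z$ be the value of (1). If $Z<4m$, route one pair. Otherwise select each $j$ independently with probability $x_j/(4m)$, and round $f_j/x_j$ by Proposition 2.1. Keep $j$ if neither its own flow nor the total of the other selected flows exceeds half the capacity of any arc. The result is feasible. By Markov's inequality, its expected size is at least $(Z-2m)/(8m)\ge Z/(16m)$. Together with [10], this shows that the directed exponent for $d_{\max}\le m^\gamma$ is $\min\{1,(1+\gamma)/2\}$.

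## 4 Rerouting Circulations in Undirected Graphs

All graphs from now on are undirected.

**Theorem 2** *Let $c_1,\dots,c_N$ be integer circulations with $\sum_j\|c_j\|_1\le Q$, where $Q\ge16$. There are random real circulations $z_1,\dots,z_N$ that always satisfy*

$$|z_j|\le\tfrac14\sum_{l\ne j}|c_l|\qquad\text{for all }j,$$

*and such that every edge $e$ satisfies*

$$\sum_j\Pr[z_j(e)\ne c_j(e)]\le X(Q),\qquad\text{where }X(Q)=2^{O(\sqrt{\log Q\,\log\log Q})}.$$

Throughout this section, put

$$L=\log Q,\qquad\kappa=\lceil C_1L^4\rceil,\qquad\beta=\lceil C_2\kappa L\rceil,\qquad r=2\beta\cdot2^{\lceil\sqrt{L\log L}\rceil}.$$

Here $C_1$, and then $C_2$, are sufficiently large absolute constants. The *norm* of a sequence $c=(c_1,\dots,c_N)$ is $\sum_j\|c_j\|_1$. Bounds on its *entries* refer to absolute values. For edge weights $w\ge0$, define

$$\Phi(c,w)=\sum_ew(e)\min\Big\{\sum_j|c_j(e)|,\ r^4\Big\}.$$

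We call $c$ *$\Gamma$-reducible* if for every $w\ge0$ there are circulations $z_j$ with

$$|z_j|\le\Gamma\sum_{l<j}|c_l|\quad\text{for all }j,\qquad\qquad\sum_jw\big(\mathrm{supp}(c_j-z_j)\big)\le\Gamma\,\Phi(c,w).\tag{2}$$

In (2), a circulation borrows only from its predecessors. This prevents it from borrowing its own capacity indirectly when we recurse. We first prove reducibility for small entries, and then show how to shrink the entries.

### 4.1 Circulations with Small Entries

Suppose that the $c_j$ have entries in $\{0,\pm1\}$, and decompose each into edge-disjoint oriented simple cycles. An edge is *old* for $j$ if it is in the support of some $c_l$ with $l<j$.

A *shadow* of a cycle $C$ of $c_j$ is a closed walk obtained as follows. Choose some old edges of $C$ to *keep*. Replace each maximal stretch of the other edges by a *detour*, which is a simple path of old edges with the same ends. If nothing is kept, the shadow is empty.

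The *charge* of the shadow to an edge $e$ is the number of its detours containing $e$, plus one if $e$ is an edge of $C$ that is not kept. At every edge, $C$ and its shadow differ by at most the charge.

**Lemma 4.1** *If the norm is at most $Q^2$, one can choose random shadows for all the cycles so that the total expected charge to each edge is at most $\kappa$.*

**Proof:** Delete unused edges and vertices, so that $|E|\le Q^2$ and $|V|\le2Q^2$. By Proposition 2.3, it suffices to find, for each nonzero $w\ge0$, shadows of total weighted charge $O(L^4)w(E)$. Scale $w$ so that $w(E)=|E|$. Give each edge the length $y(e)=\lfloor w(e)\rfloor+1$. Then $w\le y$ and $y(E)\le2|E|$.

Let $\mathrm{dist}_j$ be the distance on $V$ using only the supports of $c_1,\dots,c_j$, for $j\ge0$. Let $B_j(v,\rho)$ be the corresponding ball of radius $\rho$. Put $q=\lceil\log|V|\rceil$. Consider the $O(L^2)$ radii $i\delta$, where $1\le i\le q$ and $\delta$ is a power of two with $1\le\delta\le4|E|$. Call $v$ *stable at $j$* if

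$$|B_j(v,\rho)|<\tfrac32|B_{j-1}(v,\rho)|$$

for all these radii $\rho$. Balls only grow, so each vertex is unstable at $O(L^3)$ indices.

We claim that if distinct vertices $v,v'$ are stable at $j$ and $\mathrm{dist}_j(v,v')$ is finite, then

$$\mathrm{dist}_{j-1}(v,v')\le4q\cdot\mathrm{dist}_j(v,v').\tag{3}$$

Let $\delta$ be the least power of two that is at least $\mathrm{dist}_j(v,v')$. If (3) fails, the balls $B_{j-1}(v,q\delta)$ and $B_{j-1}(v',q\delta)$ are disjoint. Write $b_i=|B_{j-1}(v,i\delta)|$ and $b'_i=|B_{j-1}(v',i\delta)|$. For $0\le i<q$,

$$|B_j(v,(i+1)\delta)|\ge b_{i+1}+b'_i .$$

Stability gives $b_{i+1}>2b'_i$, and symmetrically $b'_{i+1}>2b_i$. Hence $b_q>2^q\ge|V|$, a contradiction.

In each cycle of $c_j$, keep exactly the old edges with both ends stable at $j$. If some edge is kept, every remaining stretch has distinct stable ends. By (3), it has a detour at most $4q$ times as long as itself. In every case, the $y$-weighted charge is at most $4q+1$ times the length of the edges not kept.

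An edge lies on at most one cycle for each index, and it fails to be kept at only $O(L^3)$ indices. The total is therefore $O(L^4)y(E)$, as required. ∎

**Lemma 4.2** *A sequence of integer circulations with entries at most $r^4$ and norm at most $Q^2$ is $2\kappa$-reducible.*

**Proof:** Replace every edge $e$ by parallel copies, and let $c_j$ send one unit on each of the first $|c_j(e)|$ copies. Apply Lemma 4.1. Let $\bar z_j$ be the expected sum of the shadows of the cycles of $c_j$, with the copies merged again.

Exactly $\max_{l<j}|c_l(e)|$ copies of $e$ are old for $j$. Each contributes at most $\kappa+1$ to $|\bar z_j(e)|$, and the other copies contribute nothing. Also, only $\max_l|c_l(e)|$ copies of $e$ are ever charged. Thus

$$|\bar z_j|\le2\kappa\sum_{l<j}|c_l|,\qquad\qquad\sum_j|c_j-\bar z_j|\le\kappa\max_l|c_l| .$$

Round $\bar z_j$ to $z_j$ by Proposition 2.1. The first bound persists because its right side is integral. The second persists in expectation. A nonzero entry of $c_j-z_j$ has absolute value at least one, so the expected total weight of the supports is at most $\kappa\Phi(c,w)$. Some outcome therefore satisfies (2). ∎

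### 4.2 Shrinking the Entries

We would like to sample cycles at rate $1/r$ and multiply them by $r$. This would overload lightly used edges. The next lemma spreads those parts of a sampled cycle over many shadows, and treats each resulting flow as a single new edge.

**Lemma 4.3** *Let $c$ be a sequence of integer circulations with norm at most $Q^2$ and entries at most $M$, where $M\ge r^4$. There exist*

- *a set $F$ of new edges on $V$;*
- *for each $a\in E\cup F$, an integer flow $\varphi(a)$ in $(V,E)$ of value $r$ from the tail of $a$ to its head, with $\varphi(e)=r\mathbf 1_e$ for $e\in E$;*
- *integer circulations $c'_j$ in $(V,E\cup F)$,*

*with the following properties. Extend $\varphi$ linearly and put $c''_j=c_j-\varphi(c'_j)$.*

*(a) The entries of $c'$ and $c''$ are at most $2M/r$, and the norm of $c'$ is at most that of $c$.*

*(b) For every $j$, $\ \sum_{l\le j}\sum_{a\in E\cup F}|c'_l(a)|\,|\varphi(a)|\le(\beta-1)\sum_{l\le j}|c_l|$.*

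*(c) On $E$ we have $|c'_j|\le|c_j|$, and on $F$ we have $\sum_j|c'_j|=1$. Moreover, $\sum_{a\in F}|\varphi(a)|\le(\beta-1)\min\{\sum_j|c_j|,\,r\}$.*

**Proof:** Decompose each $c_j$ into unit simple cycles that agree with it in sign. List all the cycles as $C_1,\dots,C_P$, in order of $j$. Let $n_t(e)$ count the cycles among the first $t$ that contain $e$, and put $\nu_t(e)=\min\{n_t(e),r\}$.

**Spreading the Shadows.** For every $R\subseteq[P]$, fix the distribution given by Lemma 4.1 for the subsequence $(C_i)_{i\in R}$, treating each cycle as a separate circulation. Now let $R$ contain each index independently with probability $1/r$. Let $\sigma_i$ be the random shadow of $C_i$ in the subsequence indexed by $R\cup\{i\}$. Let $\chi_i(e)$ be its expected charge to $e$.

The set $R\cup\{i\}$ is distributed as $R$ conditioned on $i\in R$. Hence $\sum_{i\le t}\chi_i(e)$ is $r$ times the expected charge to $e$ from the indices in $R\cap[t]$, in the subsequence indexed by $R$. Given $R$, this expected charge is at most $\kappa$. It is zero unless $e$ lies on a cycle indexed by $R\cap[t]$, an event of probability at most $\nu_t(e)/r$. Therefore

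$$\sum_{i\le t}\chi_i(e)\le\kappa\,\nu_t(e).\tag{4}$$

Similarly, $\sigma_i$ can traverse $e$ only if $e$ lies on an earlier cycle indexed by $R$. Given $R$, the expected number of traversals is at most $\kappa+1$. So

$$\Pr[\sigma_i\text{ traverses }e]\le\frac{\nu_i(e)}r,\qquad\mathbf E[\text{number of traversals of }e\text{ by }\sigma_i]\le\frac{(\kappa+1)\nu_i(e)}r.\tag{5}$$

**Creating New Edges.** Call an edge of $C_i$ an *anchor* of $C_i$ if $\sigma_i$ keeps it with probability at least $2/3$. By (5), an anchor $e$ has $n_i(e)\ge2r/3$. Every other edge $e$ of $C_i$ has $\chi_i(e)\ge1/3$.

If $C_i$ has no anchor, put $C'_i=0$. Otherwise, form a cycle $C'_i$ by replacing each maximal stretch of non-anchors by its own new edge $a$. The two anchors next to the stretch, which may coincide, are both kept with probability at least $1/3$. Conditioned on this event, let $\psi_a$ be the expectation of the portion of $\sigma_i$ between them. This is a unit flow from the tail of $a$ to its head.

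Let $\xi_i=\sum_a|\psi_a|$, summed over the new edges of $C'_i$. In any outcome, the portions for different new edges occupy disjoint parts of the walk $\sigma_i$, whenever they are defined. They consist of detours and non-anchor edges of $C_i$. Conditioning costs a factor of at most 3. Using (5) for the first bound below, and $\chi_i\ge1/3$ on non-anchors for the second, we get

$$r\,\xi_i(e)\le3(\kappa+1)\nu_i(e),\qquad\qquad\xi_i(e)\le3\big(\chi_i(e)+3\chi_i(e)\big)=12\chi_i(e).\tag{6}$$

**Sampling.** Select each index $i$ independently with probability $1/r$. Let $c'_j$ be the sum of $C'_i$ over the selected cycles of $c_j$. Let $F$ consist of the new edges of the selected cycles. For $a\in F$, obtain $\varphi(a)$ by rounding $r\psi_a$ with Proposition 2.1, independently for different $a$.

We apply Proposition 2.2(1) with $\tau=O(L)$ and take a union bound over $O(Q^4)$ events. With positive probability, the following hold for all $e,t,j$. The implied constants do not depend on $C_2$.

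(i) *The sum of $|\varphi(a)(e)|$ over the new edges $a$ of selected cycles $i\le t$ is $O(\kappa L\nu_t(e))$.* This sum vanishes if $\nu_t(e)=0$. Otherwise, before rounding it is a sum of independent terms of size $O(\kappa\nu_t(e))$ with total mean $O(\kappa\nu_t(e))$, by (4) and (6). The independent roundings then cost a constant factor and an additive $O(L)$.

(ii) *The number of selected $i\le t$ having $e$ as an anchor is $O(Ln_t(e)/r)$.* Its mean is at most $n_t(e)/r$, and it vanishes unless $n_t(e)\ge2r/3$.

(iii) *The number of selected cycles containing $e$ as a non-anchor is $O(\kappa)$.* By (4), its mean is at most $3\kappa$.

(iv) *The value $c_j(e)$ differs from $r\sum_iC_i(e)$, summed over the selected cycles of $c_j$, by $O(\sqrt{rML}+rL)$.* Here at most $M$ cycles of $c_j$ contain $e$, all with the same sign.

Fix such an outcome. Property (b) follows from (i) and (ii), with $t$ the number of cycles of $c_1,\dots,c_j$. Property (c) follows from the construction and (i).

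For (a), statements (i), (iii) and (iv) give

$$|c''_j(e)|=O\big(\sqrt{rML}+\kappa Lr\big)=\frac Mr\cdot O\Big(\sqrt{L/r}+\kappa L/r^2\Big),$$

where we used $M\ge r^4$. Since $r\ge C_2\kappa L$, this is at most $M/r$. The error in (iv) is likewise at most $M/r$. Hence at most $2M/r$ selected cycles of $c_j$ contain $e$, which bounds the entries of $c'_j$. Finally, $C'_i$ has no more edges than $C_i$, which bounds the norm. ∎

### 4.3 The Recursion

**Lemma 4.4** *Let $T\ge0$ be an integer and let $1\le M\le r^4(r/2)^T$. In any graph, a sequence of integer circulations with entries at most $M$ and norm at most $Q^2/M$ is $(2\beta)^{T+1}$-reducible.*

**Proof:** We use induction on $T$. If $M\le r^4$, apply Lemma 4.2. Otherwise $T\ge1$, and we apply Lemma 4.3.

The map $\varphi$ takes circulations to circulations, so the $c''_j$ are integer circulations. By (b),

$$\sum_{l\le j}|c''_l|\le\beta\sum_{l\le j}|c_l|\qquad\text{for every }j.\tag{7}$$

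Since $\beta\le r/2$, both $c'$ and $c''$ satisfy the hypothesis with $2M/r$ and $T-1$. They are therefore $\Gamma$-reducible for $\Gamma=(2\beta)^T$.

Given $w$, put $w'(a)=w(\mathrm{supp}\,\varphi(a))$ for $a\in E\cup F$. By (c) and the integrality of $\varphi$, we have $\Phi(c',w')\le\beta\Phi(c,w)$. By (7), also $\Phi(c'',w)\le\beta\Phi(c,w)$.

Take $z'_j$ and $z''_j$ satisfying (2) for $(c',w')$ and $(c'',w)$, and put $z_j=\varphi(z'_j)+z''_j$. By (b) and (7),

$$|z_j|\le2\beta\Gamma\sum_{l<j}|c_l|.$$

Moreover,

$$c_j-z_j=\varphi(c'_j-z'_j)+(c''_j-z''_j).$$

The total weight of the supports is thus at most $\Gamma\Phi(c',w')+\Gamma\Phi(c'',w)\le2\beta\Gamma\,\Phi(c,w)$. ∎

**Proof of Theorem 2:** Apply Lemma 4.4 with $M=Q$ and $T=\lceil\sqrt{L/\log L}\rceil$. Every subsequence of $c$ is $\Gamma$-reducible for $\Gamma=(2\beta)^{T+1}$. Both $\Gamma$ and $r$ are $2^{O(\sqrt{L\log L})}$.

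Fix $w\ge0$. For every $R\subseteq[N]$, fix circulations $z_j^R$, $j\in R$, that satisfy (2) for the subsequence indexed by $R$. Assign each index independently and uniformly to one of $4\Gamma$ classes $R_1,\dots,R_{4\Gamma}$. Put

$$z_j=\frac1{4\Gamma}\sum_{i=1}^{4\Gamma}z_j^{R_i\cup\{j\}}.$$

The classes are disjoint, so $|z_j|\le\frac14\sum_{l\ne j}|c_l|$. For each $i$, the conditioning argument used for (4) gives

$$\sum_j\mathbf E\,w\big(\mathrm{supp}(c_j-z_j^{R_i\cup\{j\}})\big)=4\Gamma\cdot\mathbf E\sum_{j\in R_i}w\big(\mathrm{supp}(c_j-z_j^{R_i})\big)\le4\Gamma^2r^4\,w(E).$$

The support of $c_j-z_j$ lies in the union of these supports over $i$. Hence some outcome has

$$\sum_jw(\mathrm{supp}(c_j-z_j))\le16\Gamma^3r^4\,w(E).$$

Now consider all tuples of circulations that obey the required bound on $|z_j|$. They give finitely many vectors $\big(|\{j:z_j(e)\ne c_j(e)\}|\big)_{e\in E}$. Applying Proposition 2.3 to these vectors proves the theorem with $X(Q)=16\Gamma^3r^4$. ∎

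## 5 An LP-Based Approximation for Undirected ISF

**Theorem 3** *Let $Q=16m^2k^2d_{\max}$. On undirected graphs, a randomized polynomial-time algorithm finds a feasible integral routing of expected profit at least*

$$\frac{O_s}{\sqrt m\cdot2^{O(\sqrt{\log Q\,\log\log Q})}}.$$

*In particular, if $k$ and $d_{\max}$ are polynomial in $m$, it approximates both ISF and SF within $m^{1/2+o(1)}$.*

Put $X=X(Q)$. Until the last paragraph of the section, assume that all profits are one and that $D\le d_j<2D$ for all $j$.

### 5.1 A Stronger Relaxation

In the new relaxation, pair $j$ has a selection variable $x_j$ and a vector $h_j$ of reserved capacities. The reservations must keep most pairs routable after the deletion of any small set of edges.

For $B\subseteq E$, define its size by

$$\|B\|=\sum_{e\in B}\big(1+3u(e)/D\big).$$

Let $\theta_j(B)$ be the largest $\theta\in[0,x_j]$ for which some $s_j$-$t_j$ flow $f$ of value $\theta d_j$ vanishes on $B$ and satisfies $|f|\le\min\{h_j,\theta u\}$. For a target $N\in[k]$, the system LP-RESERVE is

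$$0\le x_j\le1,\qquad\sum_jx_j=N,\qquad0\le h_j\le u,\qquad\sum_jh_j\le6Xu,\tag{8}$$

$$\sum_j\theta_j(B)\ge N-X\|B\|\qquad\text{for all }B\subseteq E.\tag{9}$$

The number $\theta_j(B)$ is the value of a linear program in which $(x_j,h_j)$ appears only on the right side. By duality, it is the minimum of finitely many linear functions of $(x_j,h_j)$, each of polynomial bit length. So LP-RESERVE defines a polytope. Given a set $B$ that violates (9), we can compute a separating inequality in polynomial time.

**Lemma 5.1** *If some $N$ pairs can be routed fractionally, then LP-RESERVE is feasible.*

**Proof:** All indices in this proof range over these $N$ pairs. The variables of the other pairs are set to zero.

Take a feasible routing with acyclic flows. By Proposition 2.1, applied after scaling, we can round each flow to a flow $f_j$ of the same value whose entries are multiples of $1/(2mk)$. The $f_j$ are acyclic, and

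$$\sum_j|f_j|\le u^+:=u+\frac1{2m}\le\frac32u.$$

Add a private return edge $e_j$ from $t_j$ to $s_j$. Extend $f_j$ to a circulation $c_j$ by putting $d_j$ units on $e_j$. The circulations $2mk\,c_j$ are integral and have total norm at most $Q$. Apply Theorem 2 to them and scale back, obtaining random circulations $z_j$. Note that $z_j(e_j)=0$, and that $|z_j(e_l)|\le d_l/4$ for $l\ne j$.

**The Reservations.** Define

$$S_j=\{e\in E:z_j(e)\ne f_j(e)\},\qquad I_j=\{l\ne j:z_j(e_l)\ne0\},$$

$$H_j=\min\Big\{u,\ \ 2u^+\mathbf 1_{S_j}+2\sum_{l\in I_j}|f_l|\Big\}.$$

In expectation, each edge belongs to at most $X$ of the sets $S_j$, and each index belongs to at most $X$ of the sets $I_j$. Set $x_j=1$ and $h_j=\mathbf EH_j$. Then $\sum_jh_j\le4Xu^+\le6Xu$, so (8) holds.

**Surviving a Deletion.** Fix $B\subseteq E$. Call $l$ *damaged* if $\sum_{e\in B}|f_l(e)|>d_l/2$. At most $3u(B)/D$ pairs are damaged. Call $j$ *safe* if $S_j\cap B=\emptyset$ and $I_j$ contains no damaged pair. The expected number of unsafe pairs is at most $X\|B\|$.

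If $l$ is undamaged, discard the paths that meet $B$ from a path decomposition of $f_l$, and rescale the rest. This gives a flow $f_l^B$ of value $d_l$ that avoids $B$ and satisfies $|f_l^B|\le2|f_l|$.

Let $j$ be safe. In the circulation $c_j-z_j$, delete $e_j$ and replace each other return edge that it uses by the appropriate multiple of $f_l^B$. This gives the $s_j$-$t_j$ flow

$$\tilde f=f_j-z_j|_E+\sum_{l\in I_j}\frac{z_j(e_l)}{d_l}\,f_l^B$$

of value $d_j$. It avoids $B$, and

$$|\tilde f|\le|f_j|+\big(\tfrac14+\tfrac12\big)\sum_{l\ne j}|f_l|\le u^+.$$

Outside $S_j$ we also have $|\tilde f|\le\sum_{l\in I_j}|f_l|$. Therefore $\min\{u,2|\tilde f|\}\le H_j$.

We claim that the capacities $\min\{u,2|\tilde f|\}$ support a flow of value $d_j$. Consider an $s_j$-$t_j$ cut. Let $a$ be the sum of $u$ over its edges with $2|\tilde f|\ge u$, and let $b$ be the sum of $|\tilde f|$ over its other edges. Its capacity is $a+2b$, and we know that $a+\frac12+b\ge d_j$. If $a<d_j$, integrality gives $d_j-a\ge1$, so

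$$2b\ge2(d_j-a)-1\ge d_j-a.$$

The claim follows from the max-flow min-cut theorem.

Thus whenever $j$ is safe, it has a flow of value $d_j$ that avoids $B$ and is bounded by $H_j\le u$. Take the zero flow when $j$ is unsafe, and average. This shows that $\theta_j(B)\ge\Pr[j\text{ is safe}]$. Summing over $j$ gives (9). ∎

### 5.2 Rounding

Let $(x,h)$ satisfy (8), and ignore pairs with $x_j=0$. For a sufficiently large absolute constant $C_3$, put

$$U=\lceil6\ln(10m)\rceil,\quad\lambda=C_3X^2U^2\Big(1+\frac mN\Big),\quad p=\frac{12X}\lambda\le\frac18,\quad g_j=\min\Big\{u,\ d_j,\ \frac{2h_j}{x_j}\Big\}.$$

For a set $A$ of pairs, let

$$B(A)=\Big\{e:\sum_{j\in A}g_j(e)>u(e)/4\Big\}.$$

The rounding procedure has three steps.

1. Put each pair $j$ in $A$ independently with probability $x_j/\lambda$.
2. For each $j\in A$, find a flow of value $d_j$ within the capacities $g_j$ that avoids $B(A\setminus\{j\})$. Discard $j$ if there is none.
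3. Round these flows independently by Proposition 2.1. Discard every pair that uses an overloaded edge.

The output is always a feasible integral routing. Call $(x,h)$ *acceptable* if the random set $B(A)$ violates (9) with probability at most $1/20$.

**Lemma 5.2** *If $(x,h)$ is acceptable, the procedure routes at least $N/(2\lambda)$ pairs in expectation.*

**Proof:** We have $\mathbf E|A|=N/\lambda$. The variable $Y(e)=\sum_{j\in A}g_j(e)$ has mean at most $pu(e)$ and variance at most $2Dpu(e)$. The inequalities of Markov and Chebyshev give

$$\Pr[e\in B(A)]\le\min\{4p,\ 128pD/u(e)\}.$$

Hence $\mathbf E\|B(A)\|\le400pm$.

**Losses in Step 2.** Suppose that $\theta_j(B(A))\ge x_j/2$. Divide the flow defining $\theta_j(B(A))$ by this number, and cancel its cycles. The result has value $d_j$, is bounded by $g_j$, and avoids $B(A)\supseteq B(A\setminus\{j\})$.

Whether the flow sought in Step 2 exists depends only on $A\setminus\{j\}$. It is therefore independent of whether $j\in A$. The expected number of pairs lost is at most

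$$\frac1\lambda\,\mathbf E\sum_jx_j\,\mathbf 1\big[\theta_j(B(A))<x_j/2\big].$$

The sum is always at most $N$. It is at most $2X\|B(A)\|$ when $B(A)$ satisfies (9). So the expected loss is at most

$$\frac{800Xpm+N/20}\lambda\le\frac N{10\lambda}.$$

**Losses in Step 3.** An edge used by only one flow cannot become overloaded, because its capacity is an integer. Suppose that two pairs $j,l$ use $e$ in Step 2. Then $Y(e)-g_j(e)\le u(e)/4$ and $g_j(e)\le Y(e)-g_l(e)\le u(e)/4$. The total fractional load on $e$ is thus at most $u(e)/2$.

If $u(e)\ge U$, Proposition 2.2(2) bounds the probability of an overload, given $A$, by $e^{-U/6}\le1/(10m)$. With conditional probability at least $9/10$, no such edge is overloaded. These edges therefore cost at most $N/(10\lambda)$ pairs in expectation.

If $u(e)<U$, the number of pairs lost at $e$ is at most the number of ordered pairs of distinct rounded flows that both use $e$. Given $A$, the rounded flow of $j$ uses $e$ with probability at most $g_j(e)$, independently of the others. The expected count is at most $(\mathbf EY(e))^2\le p^2U^2$. Over all such edges, the loss is at most $mp^2U^2\le N/(10\lambda)$.

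At least $7N/(10\lambda)$ pairs remain in expectation. ∎

**Proof of Theorem 3:** For each $N\in[k]$, run the ellipsoid method on LP-RESERVE. Given a separation oracle for a rational polytope whose defining inequalities have polynomial bit length, this method finds a point or certifies emptiness in polynomially many steps [9].

At each queried point, first check (8), and return a violated constraint if there is one. Then draw polynomially many independent samples of $B(A)$. If one violates (9), return the corresponding separating inequality. If none does, stop and round the current point.

Every returned inequality is valid for LP-RESERVE. So when the system is feasible, the run ends with a point to round. A point that is not acceptable passes $t$ tests with probability at most $(19/20)^t$. With enough samples, the point that we round is therefore acceptable with probability at least $1/2$.

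Output the best routing found, or a single pair if that is better. For $N=O_s$, Lemmas 5.1 and 5.2 show that the expected number of pairs routed is at least $\max\{1,N/(4\lambda)\}$. The ratio is at most

$$\min\{N,4\lambda\}\le O(X^2U^2)\cdot\min\{N,\ 1+m/N\}=O(X^2U^2\sqrt m).$$

Finally, consider arbitrary profits and demands. Discard the pairs whose profit is less than $1/(2k)$ times the largest profit. Every pair is routable by itself, so this loses at most half of $O_s$. Divide the remaining pairs into $O(\log^2Q)$ classes, within each of which both profits and demands differ by a factor less than two. Run the unit-profit algorithm on each class and keep the most profitable result. The ratio is $O(X^2U^2\sqrt m\log^2Q)$, which is of the stated form. ∎
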